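# Expected Kernels, One Sum at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectation of a kernel under two distributions underlies the maximum mean discrepancy and related statistics. Li, Zeng, Vergari and Van den Broeck (2021) showed that it can be computed exactly in time $O(|p||q||k|)$ when the distributions $p,q$ and the kernel $k$ are compatible circuits. Their proof descends through the three circuits in lockstep. This calls for a layered normal form, a simultaneous expansion of three sums, and a separate case for a sum that meets an input. We give a simpler proof that expands one sum at a time and needs none of these steps. It applies to the circuits as given and also yields a sharper running time.

## 1 Introduction

Kernel methods compare distributions by averaging a kernel over them (Gretton et al., 2012). In high dimension such an average has exponentially many terms, so it is usually estimated by sampling. Li et al. (2021) found a large class of models for which it can be computed exactly: the distributions and the kernel are *circuits* whose products divide the variables in the same way.

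In this paper we simplify the proof of their main theorem. The original recursion visits three sum units together, then three product units together, and so on. Only the products need to be visited together. A sum can be expanded by linearity whatever the other two units are. Once no sum is left, compatibility says that the triple factorizes or consists of inputs.

The recursion on triples of units is due to Li et al., as is the use of linearity and factorization. Our contribution is to remove the steps that keep the circuits synchronized. The resulting proof relies on no external result and is given in full in Section 4. Section 5 shows two things it delivers beyond the original, and Section 6 compares it with the other known proofs.

## 2 Expected Kernels

Let $\mathbf X$ be a finite set of variables with finite joint domain $\mathcal X$, and let $\mathbf X'$ be a disjoint copy of $\mathbf X$. Assignments to them are written $\mathbf x$ and $\mathbf x'$.

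**Definition 2.1 (Expected Kernel).** For distributions $p(\mathbf X)$, $q(\mathbf X')$ and a kernel $k(\mathbf X,\mathbf X')$, the expected kernel is

$$M_k(p,q)=\sum_{\mathbf x,\mathbf x'\in\mathcal X}p(\mathbf x)\,q(\mathbf x')\,k(\mathbf x,\mathbf x').$$

As in Li et al. (2021), the same formula is used when $p$ and $q$ are unnormalized, and arithmetic operations have unit cost. Computing $M_k(p,q)$ is #P-hard in general (their Theorem 2.2), so some shared structure has to be assumed. We describe it next.

## 3 Circuit Representation

**Definition 3.1 (Circuit).** A circuit is a directed acyclic graph with one output unit. Each unit $n$ computes a function, also written $n$, of a nonempty set of variables $\phi(n)$, its *scope*. There are three kinds of unit:

- an *input* unit computes a given function;
- a *sum* unit computes a linear combination $\sum_i\theta_i n_i$ of its children;
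- a *product* unit computes the product $\prod_i n_i$ of two or more children.

The scope of a sum or product is the union of the scopes of its children. A circuit is *over* the scope of its output. A *probabilistic circuit* (PC) is a circuit with nonnegative output.

We write $d(n)$ for the number of children of $n$. A circuit $f$ has $N_f$ units, and its size $|f|$ is its number of edges, taken to be $1$ for a lone input unit. Thus

$$\sum_{n\in f}d(n)\le|f|,\qquad N_f\le|f|+1. \tag{1}$$

We do not require that sums and products alternate or that products be binary.

**Definition 3.2 (Smoothness and Decomposability).** A circuit is *smooth* if the children of each sum have equal scopes. It is *decomposable* if the children of each product have disjoint scopes.

**Definition 3.3 (Compatibility).** Two smooth and decomposable circuits are *compatible* if the following holds. Whenever a product of one has the same scope as a non-sum unit of the other, that unit is also a product, and their children partition the scope in the same way.

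Li et al. state this condition for two products in their Definition 3.6. In the footnote to their base case, they specify that compatibility also excludes an input facing a product. This exclusion is automatic for univariate inputs.

## 4 Tractable Computation of Expected Kernels

A *kernel circuit* is a circuit $k$ over $\mathbf X\cup\mathbf X'$ that computes a kernel. Fixing $\mathbf X'$ gives its *left projection*, in which a unit $c$ has scope $\phi(c)\cap\mathbf X$. Fixing $\mathbf X$ gives its *right projection*.

In a projection, factors that become constant are regarded as weights. A product left with fewer than two nonconstant factors therefore no longer counts as a product. Retaining these degenerate factors and products would only make the next hypothesis more restrictive.

**Definition 4.1 (Kernel Compatibility).** A kernel circuit $k$ is *kernel-compatible* with $p(\mathbf X)$ and $q(\mathbf X')$ if it is smooth and decomposable, its left projections are compatible with $p$, and its right projections are compatible with $q$.

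We keep the standing assumption of Li et al. that input units are tractable. That is, an input of $k$, multiplied by inputs of $p$ and $q$ that cover exactly its scope, can be summed over that scope in constant time. For inputs given by tables of bounded size, enumeration does this.

**Theorem 4.2 (Li et al., 2021, Theorem 4.3).** *Suppose the PCs $p$ and $q$ are compatible and the kernel circuit $k$ is kernel-compatible with them. Then $M_k(p,q)$ can be computed exactly in time $O(|p||q||k|)$.*

*Proof.* Adjoin to $p$ and to $q$ a dummy input $1$, the constant one with empty scope. Call a triple $(a,b,c)$ of units of $p,q,k$ *matched* if $\phi(c)=\phi(a)\cup\phi(b)$. For such a triple, let $M(a,b,c)$ be the sum of $abc$ over all assignments to $\phi(c)$. The three outputs are matched and have value $M_k(p,q)$. We evaluate a matched triple as follows.

*Some unit is a sum.* Expand that unit alone. If it is $a=\sum_i\theta_i a_i$, then each $(a_i,b,c)$ is matched by smoothness, and

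$$M(a,b,c)=\sum_i\theta_i\,M(a_i,b,c). \tag{2}$$

The same holds in the other two positions.

*No unit is a sum.* If $c$ is an input, then so are $a$ and $b$ by compatibility, and $M(a,b,c)$ takes constant time. Otherwise $c=\prod_i c_i$. If two or more of the sets $\phi(c_i)\cap\mathbf X$ are nonempty, compatibility makes $a$ a product whose children have exactly these scopes. If not, keep $a$ as a single factor. Padding with $1$, we get $a=\prod_i a_i$ for units $a_i$ with $\phi(a_i)=\phi(c_i)\cap\mathbf X$. Likewise $b=\prod_i b_i$. The triples $(a_i,b_i,c_i)$ are matched, and they involve disjoint variables by decomposability, so

$$M(a,b,c)=\prod_i M(a_i,b_i,c_i). \tag{3}$$

Both rules move at least one unit toward the inputs and none away from them, so the recursion terminates. With caching, each triple is evaluated at most once, at cost $O(1+d(a)+d(b)+d(c))$.[^1] By (1), the total over all triples is

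$$O\big(|p|\,N_qN_k+N_p\,|q|\,N_k+N_pN_q\,|k|\big), \tag{4}$$

which is $O(|p||q||k|)$. ∎

[^1]: This includes lining up the factors in (3). One initial pass labels each unit with its first variable in $\mathbf X$ and its first in $\mathbf X'$, where these exist. A block of a partition is identified by its first variable, so an array indexed by variables pairs the children in linear time.

Algorithm 1 collects the steps.

> **Algorithm 1.** $M(a,b,c)$, with cached results
>
> 1. If one of $a,b,c$ is a sum, expand it by (2).
> 2. Otherwise, if $c$ is a product, factor by (3).
> 3. Otherwise, sum the three inputs directly.

The proof never compares $p$ with $q$. Nor does it use nonnegativity, symmetry or positive definiteness. It therefore establishes a little more than the theorem.

**Corollary 4.3.** *For any real-valued circuits $p,q,k$ with tractable inputs that satisfy the structural conditions of Definition 4.1, $M_k(p,q)$ can be computed within the bound (4).*

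**Remark.** When the inputs are tables of bounded size, an input may also be allowed to face a product. Write each input of $p$ and $q$ as a weighted sum of indicators of assignments to its scope, and adjoin the indicators of all restrictions of these assignments. This enlarges the circuits by a constant factor. An indicator factors along every partition, so (3) applies to it. When $c$ is an input, $a$ and $b$ have tables of bounded size, from which $M(a,b,c)$ is obtained in constant time. One bottom-up pass computes all such tables.

## 5 The Recursion in Action

We illustrate the differences from the lockstep recursion on two families of circuits. Neither example is needed for the proof.

### 5.1 Wide Circuits

Let $p,q,k$ follow a common binary tree on $D\ge2$ variables, where $k$ keeps each $X_i$ together with $X_i'$. At each tree node, give each circuit $w$ products, or $w$ inputs at a leaf. Add $w$ sums that each use all of them, with only one sum at the root. The $j$-th product multiplies the $j$-th sums of the two child nodes.

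At each non-root node, the lockstep recursion reaches $w^3$ triples of sums and expands each into $w^3$ terms. It therefore takes $\Theta(Dw^6)$ operations. Algorithm 1 meets at most $(2w)^3$ triples per node and spends $O(w)$ on each, for $O(Dw^4)$ operations.

### 5.2 Kernels That Cross Variables

For a kernel $\kappa$ on a single variable, consider the pairwise kernel of Ben-Hur and Noble (2005):

$$k(\mathbf x,\mathbf x')=\kappa(x_1,x_1')\,\kappa(x_2,x_2')+\kappa(x_1,x_2')\,\kappa(x_2,x_1').$$

In either projection, both products separate the first variable from the second. Hence $k$ is kernel-compatible with any smooth and decomposable $p,q$ on two variables with univariate inputs.

The product step of Li et al. assumes a factorization $k_{\mathsf L}(\mathbf X_{\mathsf L},\mathbf X'_{\mathsf L})\,k_{\mathsf R}(\mathbf X_{\mathsf R},\mathbf X'_{\mathsf R})$, which the second product does not have. Rule (3) covers it, because in a matched triple $\phi(b)$ need not be the copy of $\phi(a)$.

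## 6 Related Work

The closest work is the proof of Li et al. (2021), which follows the pattern of the two-circuit recursions of Choi et al. (2015), Shen et al. (2016) and Khosravi et al. (2019). We keep its cache, its assumption on inputs and its factorization at products. We remove three steps.

1. **The normal form.** Li et al. cite a conversion to alternating layers with binary products, at a polynomial cost in size. Their bound thus refers to the converted circuits. The cost can be real: flattening nested sums $s_j=s_{j-1}+t_j$ for $j\le m$, each also used elsewhere, turns $\Theta(m)$ edges into $\Theta(m^2)$. We need no conversion.
2. **The threefold expansion.** Their Proposition 4.4 distributes three sums over one another and requires all three units to be sums. Rule (2) is linearity in one argument and places no condition on the types of the other two.
3. **The mixed case.** They treat an input that meets a sum separately. Here it is an instance of (2).

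A second route is to build a circuit for $pqk$ and marginalize it, using the circuit operations of Vergari et al. (2021) and Wang et al. (2024). Lagarde et al. (2016) use a related product for noncommutative circuits. This route is short only if its ingredients are cited. Written out, it needs a multiplication theorem with its own recursion, a proof that the first product remains compatible with the third circuit, and a marginalization theorem.

A third route reads the circuits as tree tensor networks (Shi et al., 2006; Loconte et al., 2025) and contracts them. One must first extract a common tree and group the units into tensors along it. Our proof constructs neither an intermediate circuit nor a tree.

Moving in one factor at a time is itself an old idea. It is the usual way to apply a Kronecker product and to contract a tensor network (Schollwöck, 2011), and the saving in Section 5.1 is the familiar one from that setting. It also resembles the sequencing of $\varepsilon$-transitions in the composition of weighted transducers (Allauzen et al., 2010). In circuit multiplication, expanding a lone sum is a known corner case. What we observe is that this corner case can serve as the only rule for sums, which makes the three steps above unnecessary.

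## 7 Conclusion

The tractability of expected kernels follows from two rules: expand any one sum, and factor when no sum remains. These rules prove the theorem of Li et al. directly on the given circuits and improve its running time to (4).
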